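\documentclass[11pt,reqno]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\ud}{\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{EXPLICIT STOPPING REGIONS IN SEQUENTIAL ESTIMATION WITH A DISCRETE PRIOR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the Bayesian sequential least-squares estimation of a Wiener drift, with a discrete prior and a cost $c$ per unit of time. (i) Over each gap of the support longer than $2c^{1/4}$, and for large times, the two optimal boundaries are convergent Dirichlet series with explicit recursive coefficients. They determine the discrete prior up to an exponential tilt. (ii) If the prior has at least three atoms then, for all but countably many $c$, these boundaries satisfy no algebraic differential equation. (iii) Yet for every $c$ there are infinitely many discrete priors, with recursively given weights, whose entire stopping region is bounded by non-constant elementary curves.
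\end{abstract}

\section{Introduction and Summary}

Suppose that a random quantity $X$, with known prior distribution $\bm\mu$, has to be estimated from the observations
$$
Y(t)=X\int_0^t u(s)\,\ud s+W(t),\qquad 0\le t<\infty .
$$
Here $W(\cdot)$ is an independent Wiener process. We choose the rate $u(\cdot)\in(0,1]$ and a stopping time $\tau$ so as to minimize
\begin{equation}\label{cost}
\E\big(X-\widehat X(\tau)\big)^2+\E\int_0^\tau h\big(u(t)\big)\,\ud t ,
\end{equation}
where $\widehat X(\cdot)$ is the posterior mean. \textsc{Ekstr\"om \& Karatzas} \cite{EK} treat continuous, non-decreasing costs with $h(u)\ge cu^2$, where $c=h(1)>0$. They prove that it is optimal to take $u(\cdot)\equiv1$, and to stop when $(t,\widehat X(t))$ enters a certain region $\D$.

The solution is therefore only as explicit as $\D$ is. This region is known for a \textsc{Gauss} prior, where it is a half-plane, and for a \textsc{Bernoulli} (two-point) prior, where it is the complement of a strip. The search for further examples is described in \cite[Section 5.1]{EK} as a major challenge, and is left open. {\it Are there any others, and why are they so hard to find?}

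\smallskip
We take up this question for {\it discrete} priors, those whose support has no finite accumulation point. A {\it gap} is an interval $(m-\beta,m+\beta)$ between consecutive atoms. We call it {\it long} if $\beta^4>c$; any given gap is long when observation is cheap enough. The results are as follows.

\smallskip\noindent
$\bullet$ {\it There is an exact series solution.} Over a long gap, and for large times, the continuation region lies between two convergent \textsc{Dirichlet} series, whose coefficients come from an explicit recursion (Theorem \ref{series}). The two curves determine the whole discrete prior, up to an exponential tilt (Theorem \ref{unique}).

\smallskip\noindent
$\bullet$ {\it The series almost never has a closed form.} For every discrete prior with three or more atoms, and all but countably many $c$, these curves satisfy no algebraic differential equation (Theorem \ref{noform}). In this sense, the \textsc{Bernoulli} priors are the only discrete ones that can be solved in closed form for all costs.

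\smallskip\noindent
$\bullet$ {\it Closed forms do occur, for priors tuned to the cost.} For $0<c<1$ we construct discrete priors whose entire stopping region is
\begin{equation}\label{sample}
\D=\Big\{(t,x):\ |x|\ge a_0+\varepsilon\Big[\big(1-\varrho e^{-\lambda_1t}\big)^{3/2}+2\varrho e^{-\lambda_1t}-1\Big]\Big\},
\end{equation}
for suitable positive constants $a_0,\lambda_1,\varepsilon,\varrho$; and many more of the same kind (Theorem \ref{closed}). Scaling covers every $c>0$. The atoms of these priors are explicit, and their weights are given recursively.

\smallskip
As far as we know, these are the first closed-form stopping regions for this problem beyond the two above. We do not treat priors with a continuous part, for which the question remains open.

\subsection{Preview}

Section \ref{model} recalls the model. In section \ref{formal} we solve the free-boundary problem formally, by perturbing the \textsc{Bernoulli} solution of half-width $L$. Each order brings in an exponential $e^{rL}$ with a new square root $r$. We show that infinitely many of these are really present, by continuing the coefficients to a {\it complex} value of $L$ at which smooth fit degenerates. This is what rules out a closed form.

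Section \ref{reform} transfers the problem to a fixed interval, where it can be solved either for the boundary or for the prior. In the second case, the difficulty is to make infinitely many weights positive. We do this by giving the boundary a branch point, which governs all the weights at once. The theorems are stated and proved in section \ref{results}, and illustrated in section \ref{examples}.

\subsection{Related Work}

The stopping problem and its two known solutions are due to \textsc{Ekstr\"om, Karatzas \& Vaicenavicius} \cite{EKV}, who prove also that the continuation region contracts in time. For sequential {\it testing}, large-time asymptotics of optimal boundaries appear in \textsc{Breakwell \& Chernoff} \cite{BC}, \textsc{Zhitlukhin \& Shiryaev} \cite{ZS} and \textsc{Ekstr\"om \& Vaicenavicius} \cite{EV}. In \cite{FSS} and \cite{KS}, a prescribed boundary is made optimal by choosing a time-dependent cost or transfer. In \cite{CE}, a prescribed posterior process for a binary unknown is produced by choosing the observation model. Here the cost and the model are fixed, and only the prior may vary.

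Proposition \ref{HO} is the classical argument of \textsc{Hurwitz} \cite{Hu} and \textsc{Ostrowski} \cite{Os}. The multiplier bound in Proposition \ref{scales} is a concrete version of a theorem of \textsc{Dore} \cite{Do}. Our estimate of the weights adapts the singularity analysis of \textsc{Flajolet \& Odlyzko} \cite{FO}. We prove what we need in all three cases.

\section{The Model}\label{model}

Throughout, $\bm\mu$ is discrete with at least two atoms, and $\I$ is the interior of the convex hull of its support. As in \cite{EK}, we assume $\int e^{\alpha x^2}\bm\mu(\ud x)<\infty$ for some $\alpha>0$. Every posterior at a positive time has this property, so it is no restriction in statements about large times. We write $\partial$ and $D$ for temporal and spatial derivatives, and set
$$
F(t,y)=\int e^{xy-x^2t/2}\,\bm\mu(\ud x),\qquad G=D\log F,\qquad H=DG,\qquad \Psi\big(t,G(t,y)\big)=H(t,y).
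$$
With $u(\cdot)\equiv1$, the posterior mean $\widehat X(t)=G(t,Y(t))$ satisfies $\ud\widehat X=\Psi(t,\widehat X)\,\ud N$ for a Brownian motion $N(\cdot)$. The value function and the stopping region are
$$
v(t,x)=\inf_\tau\,\E_{t,x}\int_0^\tau\Big(c-\Psi^2\big(t+s,\widehat X(t+s)\big)\Big)\ud s,\qquad
\D=\{v=0\}\subset[0,\infty)\times\I .
$$
We use the following facts from \cite[Sections 2, 3]{EKV}: the first entry time into $\D$ is optimal, and
\begin{equation}\label{facts}
-\Psi\le v\le0,\qquad \partial\Psi\le0,\qquad D^2\Psi\ge-2 .
\end{equation}

\subsection{The Problem}

We look for a candidate $w(t,y)$ for $v(t,G(t,y))$, and for curves $b_-<b_+$, such that
\begin{equation}\label{fbp}
\partial w+\tfrac12D^2w+G\,Dw+c-H^2=0\quad(b_-(t)<y<b_+(t)),\qquad w=Dw=0\quad(y=b_\pm(t)).
\end{equation}
The corresponding thresholds for the posterior mean are $a_\pm(t)=G(t,b_\pm(t))$.

Fix a long gap $(m-\beta,m+\beta)$. Replacing $X$, $t$, $c$ by $(X-m)/\beta$, $\beta^2t$, $c/\beta^4$, we may assume that the gap is $(-1,1)$ and that $0<c<1$. An exponential tilt of $\bm\mu$ translates $y$ and leaves $\Psi$ and $\D$ unchanged, so we may assume also that $\pm1$ have equal mass. {\it This normalization is in force unless we say otherwise.} Up to a factor depending only on $t$, the function $F$ is then
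\begin{equation}\label{f}
f(t,y)=\cosh y+\sum_{|x|>1}p_x\,e^{xy-(x^2-1)t/2},\qquad p_x=\frac{\bm\mu(\{x\})}{2\bm\mu(\{1\})}\,.
\end{equation}
It solves $\mathcal Lf=0$, where $\mathcal L=\partial+\frac12D^2-\frac12$.

Write $T(y)=\tanh y$ and $S(y)=\cosh^{-2}y$. For the \textsc{Bernoulli} prior we have $G=T$ and $H=S$. Let $L>0$ be the root of
\begin{equation}\label{L}
c=c(L):=\frac{2\tanh L}{L+\sinh L\cosh L}\,;
\end{equation}
the function $c(\cdot)$ decreases strictly from $1$ to $0$. Then \eqref{fbp} is solved by $b_\pm=\pm L$ and
$$
w_0(y)=T^2(y)-cy\,T(y)-T^2(L)+cL\,T(L).
$$
Since $w_0'(y)=(T+yS)\,(c(y)-c)$, we have $w_0<0$ on $(-L,L)$. The function $U_0=w_0\cosh y$ satisfies $U_0''-U_0=-2(c-S^2)\cosh y$, and so
\begin{equation}\label{eta}
\eta:=U_0''(\pm L)=-2\big(c-S^2(L)\big)\cosh L=-\frac{\sinh4L-4L}{2\cosh^3L\,(L+\sinh L\cosh L)}<0 .
\end{equation}

\subsection{Closed Forms}

An analytic function $g$ on an interval is {\it differentially algebraic} if $P(t,g,g',\dots,g^{(k)})=0$ for some non-zero polynomial $P$. This class contains the elementary functions, the normal distribution function, and the \textsc{Bessel}, hypergeometric and elliptic functions. It is closed under algebraic operations, integration, composition and inversion; see \cite{Ru}. It contains also the functions defined implicitly by elementary equations, though not the Gamma function. This is what we mean by a {\it closed form}.

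\begin{proposition}\label{HO}
Let $g(t)=\sum g_\lambda e^{-\lambda t}$ converge absolutely for large $t$, with exponents in a subset of $[0,\infty)$ that has no finite accumulation point. If $g$ is differentially algebraic, its coefficients lie in a finitely generated extension of $\Q$.
\end{proposition}

\begin{proof}
The field $\mathbb C(t,g,g',\dots)$ has finite transcendence degree over $\mathbb C$. Hence $P[g]:=P(g,\dots,g^{(k)})=0$ for a non-zero polynomial $P$ with constant coefficients, which we choose of least total degree. Its partial derivatives $P_j$ then give series $P_j[g]$ that are not all zero. Let $\kappa$ be the least exponent occurring in them, let $c_j$ be the coefficient of $e^{-\kappa t}$ in $P_j[g]$, and put $Q(\lambda)=\sum_jc_j(-\lambda)^j\not\equiv0$.

For $\lambda>\kappa$, expand $P[g]$ about the partial sum $g_{<\lambda}$. This shows that $-Q(\lambda)g_\lambda$ is the coefficient of $e^{-(\lambda+\kappa)t}$ in $P[g_{<\lambda}]$. Suppose that $\lambda$ exceeds also the real roots of $Q$, and that $g_\lambda\ne0$. Then $\lambda+\kappa$ is a sum of exponents of earlier non-zero terms. Thus both $\lambda$ and $g_\lambda$ lie in the field generated by $\kappa$, the coefficients of $P$ and $Q$, and the exponents and coefficients of the earlier non-zero terms. The claim follows by induction.
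\end{proof}

\section{Formal Series}\label{formal}

Let $\Lambda$ be the set of non-empty finite sums of the numbers $(x^2-1)/2$, with $x\ne\pm1$ an atom. It has no finite accumulation point. Products and \textsc{Taylor} substitutions of formal series $g_0+\sum_{\lambda\in\Lambda}g_\lambda e^{-\lambda t}$ thus involve only finitely many terms at each order. With $r=r(\lambda):=\sqrt{1+2\lambda}$, the coefficients of \eqref{f} are $f_\lambda(y)=p_re^{ry}+p_{-r}e^{-ry}$.

\subsection{The Recursion}

In terms of $U=fw$, problem \eqref{fbp} reads $\mathcal LU=f(H^2-c)$, with $U=DU=0$ on the boundaries. Let $\tilde f$ be obtained from \eqref{f} by replacing $\cosh y$ with $\sinh y$, and $p_x$ with $p_x/x$. Then $\mathcal L(y\tilde f)=f$ and $\mathcal L(fG^2)=fH^2$, so
$$
R:=(Df)^2/f-cy\tilde f
$$
is a particular solution. Up to terms that involve only the $f_\nu$ with $\nu<\lambda$, its coefficient $R_\lambda(y)$ equals
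\begin{equation}\label{rho}
\sum_{x=\pm r}p_x\,e^{xy}\rho_x(y),\qquad \rho_x(y)=2xT(y)-T^2(y)-cy/x .
\end{equation}
We seek a solution of the form
\begin{equation}\label{ansatz}
U=U_0+\sum_{\lambda\in\Lambda}(R_\lambda+K_\lambda)(y)\,e^{-\lambda t},\qquad b_\pm=\pm L+\sum_{\lambda\in\Lambda}b^\pm_\lambda e^{-\lambda t}.
\end{equation}
The differential equation says that $K_\lambda''=r^2K_\lambda$.

Suppose that the terms of order less than $\lambda$ are known. Let $A^\pm_\lambda$ and $B^\pm_\lambda$ be the coefficients of $e^{-\lambda t}$ in $U(t,b_\pm(t))$ and $DU(t,b_\pm(t))$, computed with $K_\lambda$ and $b^\pm_\lambda$ replaced by zero. Because $U_0'(\pm L)=0$, the boundary conditions at order $\lambda$ are equivalent to
\begin{equation}\label{rec}
K_\lambda(y)=-\frac{A^+_\lambda\sinh r(L+y)+A^-_\lambda\sinh r(L-y)}{\sinh2rL}\,,\qquad
b^\pm_\lambda=-\frac{B^\pm_\lambda+K_\lambda'(\pm L)}{\eta}\,.
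\end{equation}
Thus \eqref{fbp} has exactly one formal solution with leading terms $w_0$ and $\pm L$. Substitution into $G=Df/f$ gives
\begin{equation}\label{a}
a_\pm(t)=\pm\tanh L+\sum_{\lambda\in\Lambda}a^\pm_\lambda e^{-\lambda t}.
\end{equation}
With $c=c(L)$, each $a^\pm_\lambda$ and $b^\pm_\lambda$ is a rational function of $L$, $e^L$ and the $e^{r(\nu)L}$ with $\nu\le\lambda$. In particular, it is meromorphic in $L\in\mathbb C$.

\begin{proposition}\label{response}
Write $f_\lambda=P\cosh ry+Q\sinh ry$. Up to terms that depend only on the $f_\nu$ with $\nu<\lambda$, we have $a^\pm_\lambda=\pm P\,\Gamma_e(\lambda)+Q\,\Gamma_o(\lambda)$. Here $\Gamma_e(\lambda)$ and $\Gamma_o(\lambda)$ are the positive numbers
\begin{equation}\label{Gamma}
\frac{4c\lambda\cosh L}{(c\cosh^4L-1)\,\varphi(L)}\int_0^L\varphi^2(y)\cosh^2y\,\ud y
\end{equation}
obtained with $\varphi(y)=\cosh ry$ and $\varphi(y)=\sinh ry$, respectively.
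\end{proposition}

\begin{proof}
We have to compute the first-order effect of adding $\varphi(y)e^{-\lambda t}$ to $\cosh y$. Put $\omega=\varphi/\cosh y$, so that $\frac12\omega''+T\omega'=\lambda\omega$. Omitting the factor $e^{-\lambda t}$, the change of $G$ is $\omega'$. The change of $\Psi$ at the fixed point $x=T(y)$ is therefore $\omega''+2T\omega'=2\lambda\omega$.

In the variable $x$, the equation is $\partial v+\Psi^2(\frac12D^2v-1)+c=0$. The unperturbed solution $v_0$ has $D^2v_0=2(1-c\cosh^4y)$. If we write the change of $v$ at $x=T(y)$ as $u(y)/\cosh y$, the linearized problem becomes
$$
u''-r^2u=8c\lambda\,\varphi\cosh^2y,\qquad u(\pm L)=0 .
$$
The solution has the parity of $\varphi$. Multiplying by $\varphi$ and integrating gives $u'(L)\varphi(L)=8c\lambda\int_0^L\varphi^2\cosh^2y\,\ud y$. Finally, smooth fit shows that $a_\pm$ changes by $u'(\pm L)\cosh L\,/\,\big(2(c\cosh^4L-1)\big)$.
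\end{proof}

\subsection{The Series Does Not Terminate}

\begin{proposition}\label{nonzero}
Suppose that $\bm\mu$ has at least three atoms, and let $\lambda_1=\min\Lambda$. For every $n\ge2$, the term $K_{n\lambda_1}$ does not vanish identically as a function of $(y,L)$.
\end{proposition}

\begin{proof}
By reflection we may assume $p_r>0$ for $r=r(\lambda_1)$. Write $U_\lambda=R_\lambda+K_\lambda$.

\smallskip\noindent
{\it Step 1: a complex value of $L$.} The entire function $\sinh4L-4L$ is odd, and has infinitely many zeros by \textsc{Hadamard}'s factorization theorem. At a zero we have $4|L|\le\cosh(4\re L)$, so there are zeros with $\re L\to+\infty$. At any zero with $\re L>0$,
$$
L+\sinh L\cosh L=2\sinh L\cosh^3L\ne0,\qquad c=S^2(L),\qquad \eta=0,\qquad cL=\big(2-S(L)\big)T(L).
$$
Moreover $\kappa:=U_0'''(L)=-8\sinh L/\cosh^4L\ne0$, and $\sinh2r(\lambda)L\ne0$ for all $\lambda$.

Along these zeros, the quantities $\rho_{\pm r}$ and $\rho_{\pm r}'$ stay bounded at $y=\pm L$. So \eqref{rho} and \eqref{rec} give
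$$
\chi:=U'_{\lambda_1}(L)=p_re^{rL}\rho_r'(L)+O\big(|e^{-rL}|\big),\qquad
\rho_r'(L)=2(r-T)S-S^2/r\sim8(r-1)e^{-2L}.
$$
Since $r>1$, the first term dominates. We fix a zero $L_*$ at which $\chi\ne0$, and let $\kappa$, $\chi$ denote the values there.

\smallskip\noindent
{\it Step 2: the poles at $L_*$.} Let $L\to L_*$, so that $\eta\to0$, and put $\theta=b_+-L$. The boundary conditions at $b_+$ are
\begin{align}
\tfrac12\eta\theta^2+\tfrac16U_0'''(L)\,\theta^3+\dots+\sum_\lambda e^{-\lambda t}\big(U_\lambda(L)+U_\lambda'(L)\,\theta+\cdots\big)&=0,\label{Dir}\\
\eta\theta+\tfrac12U_0'''(L)\,\theta^2+\dots+\sum_\lambda e^{-\lambda t}\big(U'_\lambda(L)+U_\lambda''(L)\,\theta+\cdots\big)&=0,\label{Neu}
\end{align}
and similarly at $b_-$. With $N=\lambda/\lambda_1$, we claim that for all $j\ge0$
\begin{equation}\label{orders}
U_\lambda^{(j)}(\pm L)=O\big(1+|\eta|^{3-2N}\big),\qquad b^\pm_\lambda=O\big(|\eta|^{1-2N}\big).
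\end{equation}
Note that the first bound is $O(|\eta|^{2-2N})$, and is $o(|\eta|^{2-2N})$ when $N>1$.

Assume \eqref{orders} at the orders below $\lambda$. Then \eqref{Dir} gives $U_\lambda(\pm L)=O(|\eta|^{3-2N})$. Now $R_\lambda$ is holomorphic near $(y,L)=(\pm L_*,L_*)$, and $K_\lambda$ is controlled by its two boundary values. This gives the first bound at order $\lambda$, and \eqref{Neu} then gives the second.

Only three terms of \eqref{Neu} contribute at leading order, namely $\eta\theta$, $\frac12\kappa\theta^2$ and $\chi e^{-\lambda_1t}$. A second induction shows therefore that $b^+_\lambda=o(|\eta|^{1-2N})$ when $N$ is not an integer, and that $\eta^{2n-1}b^+_{n\lambda_1}\to\Theta_n$. The series $\Theta(z)=\sum_{n\ge1}\Theta_nz^n$ solves
$$
\Theta+\tfrac12\kappa\Theta^2+\chi z=0,\qquad\text{that is,}\qquad \Theta=\big(\sqrt{1-2\kappa\chi z}-1\big)/\kappa .
$$
Hence every $\Theta_n$ is non-zero.

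By \eqref{Dir}, the quantity $-\eta^{2n-3}U_{n\lambda_1}(L)$ tends to the coefficient of $z^n$ in $\frac12\Theta^2+\frac16\kappa\Theta^3+\chi z\Theta$. The derivative of this last function is $\chi\Theta$, so for $n\ge2$ the limit is $\chi\Theta_{n-1}/n\ne0$. Thus $U_{n\lambda_1}(L)$ has a pole at $L_*$, whereas $R_{n\lambda_1}(L)$ has none.
\end{proof}

\section{Reformulation}\label{reform}

In this section $L>0$ is real and fixed. Put $Z=Dw$ and $\Phi=\frac12DZ+GZ-(DG)^2+c$, and consider the system
\begin{equation}\label{sys}
\begin{gathered}
\text{(i)}\ \ \partial G+\tfrac12D(DG+G^2)=0,\qquad \text{(ii)}\ \ \partial Z+D\Phi=0\qquad\text{for } b_-<y<b_+;\\
\text{(iii)}\ \ \Phi=0,\qquad \text{(iv)}\ \ Z=0,\qquad \text{(v)}\ \ G=a_\pm\qquad\text{for } y=b_\pm .
\end{gathered}
\end{equation}
Suppose that (ii)--(iv) hold, and that the solution tends to the \textsc{Bernoulli} one as $t\to\infty$. Then $w=\int_{b_-}^yZ$ satisfies $\partial w=-\Phi$. The function $w(t,b_+(t))$ is constant, hence zero. So $w$ solves \eqref{fbp}.

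In the {\it direct problem}, $G$ is given and we solve (ii)--(iv) for $Z$ and $b_\pm$. In the {\it inverse problem}, $a_+=-a_-$ is given and we solve (i)--(v) for odd functions $G$, $Z$ and for $b_+=-b_-$.

\subsection{A Fixed Interval}

Let $\theta_\pm=b_\pm\mp L$, and let $\theta(t,\xi)$ be the affine function of $\xi\in[-L,L]$ with these end values. We substitute
$$
y=\xi+\theta(t,\xi),\qquad G=T(y)+\gamma(t,\xi),\qquad Z=w_0'(y)+\zeta(t,\xi).
$$
With $J=(1+\theta_\xi)^{-1}$, the operators $D$ and $\partial$ act on $\gamma$ and $\zeta$ as $J\partial_\xi$ and $\partial_t-J\theta_t\partial_\xi$. Equations (i)--(iii) hold when $\gamma=\zeta=0$, whatever $\theta$ is. Put $P_zu=(\frac12u'+Tu)'-zu$. On terms proportional to $e^{-zt}$, the linearization of \eqref{sys} at zero is
\begin{equation}\label{lin}
\begin{gathered}
P_z\gamma=g_1,\qquad P_z\zeta+(w_0'\gamma-2S\gamma')'=g_2\qquad\text{on }[-L,L];\\
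\tfrac12\zeta'+T\zeta-2S\gamma'=h_3,\qquad \zeta+w_0''\,\theta_\pm=h_4,\qquad \gamma+S\,\theta_\pm=h_5\qquad\text{at }\pm L .
\end{gathered}
\end{equation}
For the direct problem we set $\gamma=0$ and drop the first and last equations. For the inverse problem, $\gamma,\zeta,g_1,g_2$ are odd and the boundary conditions are imposed at $+L$. We write $\|\cdot\|$ for the supremum norm, and $[u]_z=|z|\,\|u\|+|z|^{1/2}\|u'\|+\|u''\|$.

\begin{proposition}\label{ode}
Given $\lambda_1>0$, there is $\delta\in(0,1)$ with the following property. For $z$ in the sector $\Sigma=\{\lambda_1/2+z':|\im z'|\le3\delta\re z'\}$, both versions of \eqref{lin} have a unique solution. It is holomorphic in $z$, and
$$
[\gamma]_z+[\zeta]_z+|z|\,|\theta_\pm|\le C\big(\|g_1\|+\|g_2\|+|z|^{1/2}|h_3|+|z|\,|h_4|+|z|\,|h_5|\big).
$$
\end{proposition}

\begin{proof}
Consider $P_zu=g$, with either $u=h$ or $\frac12u'+Tu=h$ at the end points. For real $z>0$ the homogeneous problems have only the zero solution. Indeed, $\omega=(\frac12u'+Tu)/z$ satisfies $\omega'=u$ and $\frac12\omega''+T\omega'=z\omega$, with zero \textsc{Neumann} or \textsc{Dirichlet} data, and the maximum principle applies.

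We have $[u]_z\le C(\|g\|+|z||h|)$ in the first case, and $[u]_z\le C(\|g\|+|z|^{1/2}|h|)$ in the second. For large $|z|$, solvability and these bounds follow by perturbation from $\frac12u''-zu$, whose \textsc{Green} function is explicit. For bounded $z$ they follow by compactness, if $\delta$ is small. This settles the direct problem, since $w_0''(\pm L)\ne0$.

For the inverse problem, prescribe $\gamma(L)=\vartheta$ in place of the last equation, and solve in turn for $\gamma$, $\zeta$ and $\theta_+$. Then $\gamma(L)+S(L)\theta_+$ equals $\Xi(z)\vartheta$, plus terms controlled by the other data. The odd solutions of $P_z\gamma=0$ are the multiples of $\omega'$, where $\omega=\cosh(r(z)y)/\cosh y$. So Proposition \ref{response} gives $\Xi(z)=\Gamma_e(z)/\omega'(L)$.

This function is positive for $z>0$. By \eqref{Gamma}, it tends to $c\cosh^4L/(c\cosh^4L-1)$ as $z\to\infty$ in $\Sigma$. It is therefore bounded away from zero on $\Sigma$ if $\delta$ is small, and we can solve for $\vartheta$.
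\end{proof}

\subsection{Two Scales of Spaces}

Let $E$ be a complex \textsc{Banach} space. We use two scales $\A_\sigma(E)$ of $E$-valued series without constant term.

\smallskip\noindent
$\bullet$ The {\it first scale} consists of the series $\sum_{\lambda\in\Lambda}g_\lambda e^{-\lambda t}$ with finite norm $\sum(1+\lambda)^\sigma\|g_\lambda\|$. Here $\lambda_1=\min\Lambda$.

\smallskip\noindent
$\bullet$ For the {\it second scale} we take $\Lambda=\{\lambda_1,2\lambda_1,\dots\}$, and put
$$
d(t)=\min\Big\{1,\ \re t+\delta\operatorname{dist}\Big(\im t,\frac{2\pi}{\lambda_1}\mathbb Z\Big)\Big\},\qquad \Omega=\{t\in\mathbb C:d(t)>0\}.
$$
The space consists of the series that converge for $\re t>0$ and extend holomorphically to $\Omega$, with finite norm
$$
\sup_{t\in\Omega}\ d(t)^{k-\sigma}\,e^{\lambda_1\re t}\,\|\partial^kg(t)\| .
$$
Here $k>\sigma$ is a non-negative integer. Different choices of $k$ give equivalent norms, by \textsc{Cauchy}'s estimate and by integration along horizontal half-lines.

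\begin{proposition}\label{scales}
Both scales decrease with $\sigma$, and have the following properties.

\noindent{\rm(a)} If $\sigma>0$ and $E$ is a \textsc{Banach} algebra, multiplication is continuous on $\A_\sigma(E)$.

\noindent{\rm(b)} Let $M(z):E\to E'$ be linear and holomorphic in $z\in\Sigma$, with $\|M(z)\|\le C|z|^\alpha$. Then $g\mapsto\sum M(\lambda)g_\lambda e^{-\lambda t}$ is bounded from $\A_\sigma(E)$ to $\A_{\sigma-\alpha}(E')$.
\end{proposition}

\begin{proof}
Only the second scale needs an argument. For $\sigma>0$, horizontal integration gives
$\|\partial^jg\|\le Ce^{-\lambda_1\re t}\,d^{-j(k-\sigma)/k}$ for $0\le j\le k$. So (a) follows from the \textsc{Leibniz} rule.

In (b) we may assume $\alpha\ge0$, because $\partial:\A_\sigma\to\A_{\sigma-1}$ is an isomorphism. For $\re u<0$ put
$$
\widehat M(u)=\frac1{2\pi i}\int_{\lambda_1/2}^\infty M(z)\,e^{zu}\,\ud z .
$$
Rotating the ray of integration within $\Sigma$ continues this function to $\{\re u\le2\delta|\im u|\}\setminus\{0\}$, with
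$$
\|\widehat M(u)\|\le C\big(|u|^{-1}+|u|^{-1-\alpha}\big)\,e^{\lambda_1\re u/2}.
$$
By \textsc{Laplace} inversion, the image of $g$ is $\int\widehat M(u)\,g(t+u)\,\ud u$. The integral is taken upwards along the boundary of $\{\re u>2\delta|\im u|\}\cup\{|u|<d(t)/4\}$. On this contour $d(t+u)\ge\min(1,|u|)/C$. Hence the integral is holomorphic in $\Omega$, and its $k$-th derivative is at most a constant times
$$
e^{-\lambda_1\re t}\int\big(|u|^{-1}+|u|^{-1-\alpha}\big)\min(1,|u|)^{\sigma-k}e^{-\lambda_1\re u/2}\,|\ud u|\ \le\ Ce^{-\lambda_1\re t}\,d(t)^{\sigma-\alpha-k}.\qedhere
$$
\end{proof}

\subsection{Consequences}\label{ift}

Fix $\sigma>0$ and either scale. With $C^j=C^j[-L,L]$, take
$$
\gamma,\zeta\in\A_{\sigma+1}(C^0)\cap\A_{\sigma+1/2}(C^1)\cap\A_\sigma(C^2),\qquad \theta_\pm\in\A_{\sigma+1}(\mathbb C).
$$
The equations \eqref{sys} are polynomial in these unknowns and their derivatives, in $J$, and in analytic functions of $\xi+\theta$. By (a), they define a holomorphic map near zero. Its components (i), (ii) take values in $\A_\sigma(C^0)$, component (iii) in $\A_{\sigma+1/2}$, and components (iv), (v) in $\A_{\sigma+1}$.

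The derivative of this map at zero acts termwise as \eqref{lin}. It is invertible by Proposition \ref{ode} and (b). {\it The implicit function theorem applies, therefore, to both the direct and the inverse problem.} Real data give real solutions, by uniqueness.

The coefficients of a solution are smooth in $\xi$, by induction on the ordinary differential equations that they satisfy. The change of variable can thus be undone at the level of formal series. The result is a formal solution of \eqref{fbp}, so it obeys \eqref{rec}.

\section{Results}\label{results}

\subsection{The Optimal Boundaries}

\begin{theorem}\label{series}
Let $(m-\beta,m+\beta)$ be a long gap of a discrete prior, and form the series \eqref{a} for the normalized problem. For all large $t$ these series, and those for $b_\pm$, converge absolutely. Moreover, in the original units, for all large $t$ and all $x\in\I\cap[m-\beta,m+\beta]$,
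\begin{equation}\label{channel}
(t,x)\notin\D\quad\Longleftrightarrow\quad m+\beta\,a_-(\beta^2t)<x<m+\beta\,a_+(\beta^2t).
\end{equation}
If the prior has finite support, and no gap has $\beta^4=c$, the sets \eqref{channel} make up the whole continuation region at large times.
\end{theorem}

\begin{proof}
We use the first scale with $\sigma=1$. Shifting time by $t_0$ multiplies the coefficient of order $\lambda$ by $e^{-\lambda t_0}$. For large $t_0$, this makes $G-T$ as small as we please in $\A_2(E)$, where $E$ is the algebra of bounded holomorphic functions on a small complex neighbourhood of $[-L,L]$. The function $\gamma$ depends holomorphically on $G-T$ and $\theta_\pm$, and vanishes when $G=T$.

Subsection \ref{ift} now gives a solution of \eqref{fbp} for $t\ge t_0$, with the stated series. In the variable $\xi$, it converges to $w_0$ in $C^2$ as $t\to\infty$. Since $w_0<0$ on $(-L,L)$ and $w_0''(\pm L)<0$, we have $w<0$ between the boundaries for large $t$. It remains to prove optimality.

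\smallskip\noindent
{\it Step 1: the limit of $\Psi$.} By \eqref{f}, on each gap $(x_-,x_+)$ the function $\Psi(t,x)$ tends to $\Psi_\infty(x)=(x-x_-)(x_+-x)$. By \eqref{facts}, $\Psi+x^2$ is convex in $x$, so the convergence is locally uniform in $\I$. As $x$ tends to a finite end point of $\I$, we have $\Psi(t,x)\le\Psi(0,x)\to0$. The convergence is thus uniform on bounded sets.

\smallskip\noindent
{\it Step 2: an atom $x_*\in\I$ is a stopping point at all large times.} There is a constant $C$ such that, for each small $\ell>0$, we have $\Psi\le C\ell$ on $[x_*-\ell,x_*+\ell]$ at large times. Start from $x_*$, and let $\tau'$ be the exit time from this interval. For any stopping time $\tau$ we have $\ell^2\,\mathbb P(\tau'<\tau)\le\E\int_0^{\tau\wedge\tau'}\Psi^2\,\ud s$. Since $v\ge-\Psi$, the cost of $\tau$ is at least
$$
\E\int_0^{\tau\wedge\tau'}(c-\Psi^2)\,\ud s-C\ell\,\mathbb P(\tau'<\tau)\ \ge\ \E\int_0^{\tau\wedge\tau'}\Big(c-\Big(1+\frac C\ell\Big)C^2\ell^2\Big)\ud s .
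$$
This is non-negative when $\ell$ is small.

\smallskip\noindent
{\it Step 3: verification.} By Step 2, at large times we need only consider rules that stop no later than the exit from $(-1,1)$. Define $\hat v(t,G(t,y))=w(t,y)$ between the boundaries, and $\hat v=0$ on the rest of this strip. Then $\hat v\le0$ is bounded and $C^1$, with a bounded and piecewise continuous second spatial derivative.

By \eqref{eta} and Step 1, we have $\Psi^2<c$ on the rest of the strip at large times. So \textsc{It\^o}'s rule shows that $\hat v(\cdot,\widehat X)+\int(c-\Psi^2)\,\ud s$ is a submartingale, and a martingale until $Y(\cdot)$ reaches $b_\pm$. This last time has finite mean, because the drift $G$ is bounded between the boundaries. Hence $v=\hat v$, which proves \eqref{channel}.

On a gap with $\beta^4<c$, we have eventually $\Psi^2<c$ throughout, and the same argument gives $v=0$. This proves the last claim.
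\end{proof}

\begin{theorem}\label{unique}
Let $\bm\mu$ and $\bm\mu'$ be discrete priors, considered with the same cost $c$. Suppose that each has a long gap, and that the two pairs of curves in \eqref{channel} coincide for large $t$. Then $\bm\mu'(\ud x)$ is proportional to $e^{\vartheta x}\bm\mu(\ud x)$ for some $\vartheta\in\R$.
\end{theorem}

\begin{proof}
The curves tend to $m\pm\beta\tanh L$, where $c(L)=c/\beta^4$. The number $\beta\tanh L$ increases strictly with $\beta$, so the two gaps coincide. Normalize both priors. If the two series \eqref{f} differed, there would be a least order $\lambda$ at which they do. By Proposition \ref{response}, the pairs $(a^+_\lambda,a^-_\lambda)$ would then differ as well.
\end{proof}

\subsection{The Absence of Closed Forms}

\begin{theorem}\label{noform}
Let $\bm\mu$ be a discrete prior with at least three atoms. For every cost $c$ outside a countable set, and for every long gap, none of the optimal boundaries $a_\pm$, $b_\pm$ of Theorem \ref{series} is differentially algebraic on any interval of large times.
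\end{theorem}

\begin{proof}
There are countably many gaps, so we fix one. By symmetry it suffices to treat $a_+$ and $b_+$. Let $g_\lambda(L)$ denote the coefficients of either one.

We shall show that these meromorphic functions generate a field of infinite transcendence degree over $\Q$. This suffices. Indeed, choose an algebraically independent sequence among them. There are countably many polynomials with rational coefficients, and each non-zero one vanishes on this sequence for only countably many $L$. For every other $L$, Proposition \ref{HO} excludes an algebraic differential equation.

\smallskip\noindent
{\it Step 1: the numbers $r(n\lambda_1)=\sqrt{1+2n\lambda_1}$, $n\ge2$, span an infinite-dimensional space over $\Q$.} Otherwise they would lie in a finite multiquadratic extension of $\Q(\lambda_1)$. The numbers $1+2n\lambda_1$ would then fall into finitely many square classes of $\Q(\lambda_1)$.

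This is impossible if $\lambda_1$ is transcendental, for they are then distinct irreducible polynomials in $\lambda_1$. If $\lambda_1$ is algebraic, their norm is a non-constant rational polynomial $\Pi(n)$ with simple roots. Such a polynomial has a simple root $n\ge2$ modulo $p$, for infinitely many primes $p$. One of $\Pi(n)$ and $\Pi(n+p)$ then has $p$-adic valuation exactly one. So the norms fall into infinitely many square classes of $\Q$, a contradiction.

\smallskip\noindent
{\it Step 2: the first new exponential.} Suppose that the transcendence degree is finite. Then there is a finite-dimensional rational subspace $V\ni1$ of $\R$ such that all the $g_\lambda$ are algebraic over the function field
$$
\K=\mathbb C\big(L,\ e^{\vartheta L}:\vartheta\in V\big).
$$
By Step 1 and Proposition \ref{nonzero}, there is a least $\lambda$ such that $r=r(\lambda)\notin V$ and $(f_\lambda,K_\lambda)\not\equiv(0,0)$. The function $E=e^{rL}$ is transcendental over $\K$, because exponentials with distinct exponents are linearly independent over the polynomials.

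For $\nu<\lambda$, either $r(\nu)\in V$ or $f_\nu\equiv K_\nu\equiv0$. By induction in \eqref{rec}, the coefficients $b^\pm_\nu$ and all derivatives of $f_\nu$, $R_\nu$, $K_\nu$ at $\pm L$ belong to $\K$. Hence, modulo $\K$,
$$
A^\pm_\lambda\equiv\sum_{x=\pm r}p_xe^{\pm xL}\rho_x(\pm L),\qquad
B^+_\lambda\equiv\sum_{x=\pm r}p_xe^{xL}(x\rho_x+\rho'_x)(L).
$$
From \eqref{rec} and $a_+=G(t,b_+)$ we obtain
\begin{gather}
\eta\,b^+_\lambda=-B^+_\lambda+r\,\frac{(E^4+1)A^+_\lambda-2E^2A^-_\lambda}{E^4-1}\,,\label{bE}\\
a^+_\lambda\equiv S(L)\,b^+_\lambda+\sum_{x=\pm r}p_xe^{xL}\,\frac{x-T(L)}{\cosh L}\pmod{\K}.\notag
\end{gather}
So $g_\lambda$ is a rational function of $E$ over $\K$. Being algebraic over $\K$, it must be constant in $E$.

\smallskip\noindent
{\it Step 3: a contradiction.} Expand $g_\lambda$ at $E=\infty$ when $x=r$, and at $E=0$ when $x=-r$. The coefficient of $e^{xL}=E^{\pm1}$ is $p_x$ times
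$$
-\frac{\rho_x'(L)}{\eta}\quad\text{for }b^+_\lambda,\qquad\qquad
-\frac{S(L)\,\rho_x'(L)}{\eta}+\frac{x-T(L)}{\cosh L}\quad\text{for }a^+_\lambda .
$$
Neither factor vanishes identically. Indeed, at $L=0$ we have $\eta=0$ and $\rho_x'=2x-1/x\ne0$, so both have a pole there. Hence $p_{\pm r}=0$, and $A^\pm_\lambda,B^+_\lambda\in\K$.

The fraction in \eqref{bE} is now constant in $E$. Comparing its values at $0$ and $\infty$ gives $A^+_\lambda=0$, and then $A^-_\lambda=0$. Thus $f_\lambda\equiv K_\lambda\equiv0$, contrary to the choice of $\lambda$.
\end{proof}

\subsection{Priors with Elementary Stopping Regions}

The exceptional set in Theorem \ref{noform} cannot be dispensed with, as we show next.

\begin{theorem}\label{closed}
Let $0<c<1$, and let $L$ be given by \eqref{L}. Choose $\lambda_1>0$ with $\sqrt{1+2\lambda_1}<1+2c^{1/4}$, and put $r_n=\sqrt{1+2n\lambda_1}$. Let $1<s<2$, and let $\Pi$ be any real polynomial such that
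$$
\alpha(q):=(1-q)^s+\Pi(q)=\sum_{n\ge1}\alpha_nq^n\qquad\text{with all }\alpha_n>0 .
$$
For every sufficiently small $\varepsilon>0$ there are weights $\pi_0=1$ and $\pi_1,\pi_2,\ldots>0$ with the following property. For every sufficiently small $\varrho>0$, the prior proportional to $\sum_{n\ge0}\pi_n\varrho^n(\bm\delta_{r_n}+\bm\delta_{-r_n})$ has the stopping region
\begin{equation}\label{region}
\D=\Big\{(t,x)\in[0,\infty)\times\R:\ |x|\ge\tanh L+\varepsilon\,\alpha\big(\varrho e^{-\lambda_1t}\big)\Big\}.
\end{equation}
The weights are obtained one by one, by solving the equations $a^+_{n\lambda_1}=\varepsilon\alpha_n$ for $f_{n\lambda_1}=\pi_n\cosh r_ny$. The $n$-th equation is linear in $\pi_n$, with slope $\Gamma_e(n\lambda_1)>0$.
\end{theorem}

\begin{proof}
Write $q=e^{-\lambda_1t}$, and $[q^n]$ for the coefficient of $q^n$. We use the second scale with $\sigma=s-1$. Note that $\alpha(q)\in\A_s$, and that $\alpha_n\asymp n^{-s-1}$.

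\smallskip\noindent
{\it Step 1: a signed prior.} By subsection \ref{ift}, the inverse problem with $a_+=\tanh L+\varepsilon\alpha(q)$ has a solution for all small complex $\varepsilon$. This solution is holomorphic and bounded in $\varepsilon$. Write $b=b_+$.

By equation (i), there is a formal series $f$ with leading term $\cosh y$ such that
$$
D\log f=G,\qquad \partial\log f=\tfrac12\big(1-DG-G^2\big).
$$
It is even and solves $\mathcal Lf=0$, so $f=\sum_{n\ge0}\pi_n(\varepsilon)\cosh(r_ny)\,q^n$. These are the weights in the statement. We have to show that they are positive.

Along $y=b(t)$, the time derivative of $\log f$ is $\frac12(1-DG-G^2)+Gb'\in\A_{s-1}$. Also $D^2f=f(DG+G^2)$ and $D^3f=f(D^2G+3G\,DG+G^3)$. So, up to additive constants and with bounded norms,
$$
\phi_1:=D^2f(t,b(t))\in\A_{s-1/2},\qquad \phi_2:=D^3f(t,b(t))-2b'(t)\,\phi_1\in\A_{s-1}.
$$

\smallskip\noindent
{\it Step 2: a formula for the weights.} We claim that
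\begin{equation}\label{green}
r_n^3\,\pi_n=[q^n]\Big\{e^{-r_nb}\,\big(r_n\phi_1+\phi_2\big)\Big\}.
\end{equation}
Put $r=r_n$. A term $e^{xy-(x^2-1)t/2}$ of $D^2f$ contributes to the right side the coefficient of $e^{-(r^2-x^2)t/2}$ in $(x+r-2b')\,e^{(x-r)b}$. For $x\ne r$ this vanishes, because $b'e^{(x-r)b}=\partial e^{(x-r)b}/(x-r)$. For $x=r$ it equals $2r$. The term with $x=r$ has weight $r^2\pi_n/2$ in $D^2f$, and \eqref{green} follows.

\smallskip\noindent
{\it Step 3: a uniform bound.} Since $s>1$, the derivative $b'$ is bounded on $\Omega$, and $b^*=\lim_{t\downarrow0}b(t)$ exists and is holomorphic in $\varepsilon$. We compute $[q^n]$ by \textsc{Cauchy}'s formula on the contour
$$
t=\frac1n+i\omega-\frac\delta2|\omega|,\qquad |\omega|\le\pi/\lambda_1 .
$$
On it we have $d(t)\ge1/n$, $|b(t)-b^*|\le C|t|$ and $|e^{n\lambda_1t}|\le Ce^{-n\lambda_1\delta|\omega|/2}$. Because $r_n\asymp\sqrt n$, the integral of $|e^{-r_n(b-b^*)}e^{n\lambda_1t}|$ along the contour is $O(1/n)$.

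Let $0<\kappa\le s-\frac12$, and let $\phi$ be a constant plus an element of $\A_\kappa$. Put $e(j)=\max(j/2,\,j-\kappa)$; this function is superadditive. On the contour, $\partial^j\phi=O(n^{e(j)})$ for $j\ge0$, and $r_n\partial^jb=O(n^{e(j)})$ for $j\ge1$. For a fixed integer $k\ge2\kappa$, the chain rule gives therefore
$$
\Big|\partial^k\big(e^{-r_n(b-b^*)}\phi\big)\Big|\le Cn^{k-\kappa}\,\big|e^{-r_n(b-b^*)}\big| .
$$
As $\partial^k$ multiplies the coefficient of $q^n$ by $(-n\lambda_1)^k$, we conclude that
$[q^n]\{e^{-r_n(b-b^*)}\phi\}=O(n^{-\kappa-1})$.

Apply this in \eqref{green}, with $\kappa=s-\frac12$ for $\phi_1$ and $\kappa=s-1$ for $\phi_2$. It shows that the holomorphic functions
$$
N_n(\varepsilon):=n^{s+3/2}\,e^{r_nb^*(\varepsilon)}\,\pi_n(\varepsilon),\qquad n\ge1,
$$
are bounded on a disc about $\varepsilon=0$, {\it uniformly in $n$.}

\smallskip\noindent
{\it Step 4: positivity.} We have $N_n(0)=0$ and $b^*(0)=L$. By \eqref{Gamma}, $\Gamma_e(n\lambda_1)\asymp r_ne^{r_nL}$. Hence
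$$
N_n'(0)=n^{s+3/2}\,e^{r_nL}\,\alpha_n\big/\,\Gamma_e(n\lambda_1)
$$
is bounded below by a positive constant. \textsc{Cauchy}'s estimate gives $|N_n(\varepsilon)-\varepsilon N_n'(0)|\le C|\varepsilon|^2$, with $C$ independent of $n$. For each small $\varepsilon>0$, it follows that all the weights are positive, with
\begin{equation}\label{weights}
\pi_n\asymp n^{-s-3/2}\,e^{-r_nb^*}.
\end{equation}

\smallskip\noindent
{\it Step 5: the whole region.} Now $f$ is the series \eqref{f} of a positive measure, and the prior in the statement is its posterior at $y=0$ and time $t_0=\lambda_1^{-1}\log(1/\varrho)$. The formal solution \eqref{ansatz} is unique. So Theorem \ref{series} shows that \eqref{region} is correct on $|x|\le1$ when $t_0$ is large. It remains to show that $\Psi^2<c$ for all $|x|\ge1$ at large times; for then $v=0$ there too.

By \eqref{weights}, the posterior mass of $r_n$ at $(t,y)$ is comparable, up to a common factor, to
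$$
r_n^{-2s-2}\,(r_{n+1}-r_n)\,e^{-t(r_n-z)^2/2},\qquad z=(y-b^*)/t .
$$
As $y\to\infty$ the negative atoms become negligible, and the spacing of the atoms near $z$ tends to zero. Comparison with a Gaussian integral gives $\limsup_{y\to\infty}H(t,y)\le C/t$, with $C$ independent of $t$. Since $\partial\Psi\le0$, we obtain $\Psi^2<c$ outside a fixed bounded set of $x$, at all large times.

On the remaining bounded part of $\{|x|\ge1\}$, the function $\Psi$ tends uniformly to $\Psi_\infty$. There $\Psi_\infty\le(r_1-1)^2/4<\sqrt c$, because the gaps $r_{n+1}-r_n$ decrease. The proof is complete.
\end{proof}

By \cite[Section 5]{EK}, whenever $h(u)\ge cu^2$ and $h(1)=c$, the control $u(\cdot)\equiv1$ and the first entry time into \eqref{region} solve the full problem \eqref{cost} for these priors.

\section{Examples}\label{examples}

\subsection{Three Equally Likely Values}

Let $\bm\mu$ be uniform on $\{-1,1,3\}$, and let $0<c<1$. Both gaps are long, and they are mirror images of each other. For the gap $(-1,1)$ we have $f=\cosh y+\frac12e^{3y-4t}$, and Proposition \ref{response} gives
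$$
a_\pm(t)=\pm\tanh L+\tfrac12\big(\Gamma_o(4)\pm\Gamma_e(4)\big)\,e^{-4t}+O(e^{-8t}).
$$
At large times, it is optimal to continue exactly when $\widehat X(t)$ or $2-\widehat X(t)$ lies in $(a_-(t),a_+(t))$. The later steps of the recursion use hyperbolic functions of $\sqrt{17}\,L$, $5L$, $\sqrt{33}\,L$, and so on. By Theorem \ref{noform}, even this simplest prior beyond the \textsc{Bernoulli} one has no closed-form solution, except possibly for countably many $c\in(0,1)$. We do not know whether a finitely supported prior can have any exceptional costs.

\subsection{Square Roots of the Odd Numbers}

Take $L=\log2$, so that $\tanh L=3/5$ and $c=96/(75+80\log2)\approx0.736$. The choice $\lambda_1=1$ is allowed in Theorem \ref{closed}, and so is
$$
\alpha(q)=(1-q)^{3/2}+2q-1=\tfrac12q+\tfrac38q^2+\tfrac1{16}q^3+\cdots .
$$
For small $\varepsilon$, and then small $\varrho$, we obtain a symmetric prior on $\{\pm1,\pm\sqrt3,\pm\sqrt5,\dots\}$ with $\pi_1=\varepsilon/(2\Gamma_e(1))$. Its stopping region is exactly \eqref{sample}, with $a_0=3/5$ and $\lambda_1=1$.

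By Theorem \ref{unique}, its exponential tilts are the only other discrete priors with this region. By Theorem \ref{noform}, the same prior has no closed-form boundary for any other cost in $(0,1)$, apart from countably many.

\end{document}
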